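# TRACING RANDOM NON-CROSSING CURVES IS NC¹-COMPLETE ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that following a curve in a uniformly random picture is as hard as evaluating an arbitrary Boolean formula. The pictures show the boundaries between black and white cells of a random Hex board, that is, the interfaces of critical percolation. These curves never cross. Every formula has a random projection to a polynomially larger board such that, on every input, the board is statistically close to a uniform board whose winner is the value of the formula. Conversely, polynomial-size formulas find the winner on almost all boards. Consequently, constant-depth threshold circuits, the standard model of direct answering by transformers, beat guessing by a constant margin if and only if $\mathsf{TC}^0=\mathsf{NC}^1$. A model that writes out the coordinates of the curve is always correct.

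## 1 INTRODUCTION

Deciding where a drawn line ends requires combining many local observations. Vision-language models (VLMs) often fail at this (Hong et al., 2026; Petrova et al., 2026). Anonymous (2026) shows that they improve when trained to write out the line as a *Chain-of-Coordinates (CoC)*. That work explains the gain by a separation theorem: if $\mathsf{TC}^0\neq\mathsf{NC}^1$, then CoC solves an endpoint-matching problem that direct answering cannot.

The images in that theorem are built from 120 lanes whose crossings encode products in the group $S_5$. The training scenes in the experiments are drawn at random and have no such design. The theorem therefore leaves room for a shallow shortcut that works on almost every ordinary picture.

We study the question for pictures in which every cell is an independent fair coin. **RQ1.** Can an arbitrary computation be hidden in a picture that looks random? **RQ2.** Can direct answering do better than guessing? **RQ3.** What is the exact complexity of tracing a typical curve?

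Drawing a formula as a maze is easy, but the maze is exponentially unlikely to occur at random. We overcome this using the scale invariance of percolation. A random board often contains many small regions that each decide its outcome. We place a gate in one of them, chosen at random, and repeat the process inside the gate's inputs. The random choice at each scale dilutes the bias introduced at all smaller scales.

This paper contributes three results.

- **A worst-case to average-case reduction.** Every formula of size $s$ has a random projection to a board of side $s^{O(1)}$. On each input, the board is within any prescribed total variation distance of a uniform board conditioned on the correct answer (Theorem 7).
- **A matching upper bound.** Polynomial-size formulas trace the curve on all but an inverse-polynomial fraction of boards (Theorem 8).
- **A dichotomy for direct answering.** If $\mathsf{TC}^0=\mathsf{NC}^1$, it can be almost always correct. Otherwise it cannot maintain any constant advantage over guessing (Theorem 9). For $\mathsf{AC}^0[p]$ circuits the failure is unconditional (Corollary 10).

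## 2 RELATED WORK

**Complexity of tracing.** Log-precision transformers of fixed depth compute in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). The separations of Li et al. (2024) and Anonymous (2026) use the $S_5$ word problem (Barrington, 1989). Crossings are essential to the lane construction, since planar mazes of constant width are in $\mathsf{AC}^0$ (Barrington et al., 1998). Allender et al. (2009) show that evaluating a completed Hex board is $\mathsf{NC}^1$-hard in the worst case and lies in logarithmic space. We determine its complexity under the uniform distribution.

**Average-case hardness.** Group products can be randomized by inserting cancelling pairs (Kilian, 1988). Moitra et al. (2020) design a broadcast model on trees whose inference problem is $\mathsf{NC}^1$-hard. Both rely on algebra built into the problem. Benjamini et al. (1999) proved that percolation crossings are noise sensitive and discussed connections with circuit complexity. Quantitative noise sensitivity (Schramm & Steif, 2010) rules out $\mathsf{AC}^0$ predictors by the theorem of Linial et al. (1993). It cannot by itself rule out circuits that count, because parity is noise sensitive. We know of no earlier worst-case to average-case reduction for percolation.

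**Borrowed techniques.** We use arm separation (Kesten, 1987; Nolin, 2008) and the spectral theorem of Garban et al. (2010). Our switches are the domains bounded by "faces" in Garban et al. (2013). Series and parallel composition is the classical way to draw a formula. Section 4.3 follows the hardness amplification method of O'Donnell (2004), with an explicit construction in place of the hard-core lemma of Impagliazzo (1995). The new ingredient is the recursive concealment of Section 4.2.

## 3 RANDOM TRACING PUZZLES

**Boards and curves.** Tile the plane with hexagonal cells indexed by $\mathbb Z^2$. A *board* is a black-and-white coloring $\omega$ of the rhombus $\{1,\dots,n\}^2$, which has $N=n^2$ cells. The cells just outside its left and right sides are black. Those just outside its top and bottom are white. Set $\mathrm{Hex}(\omega)=1$ if a black path joins left to right, and $0$ otherwise.

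Draw every edge that separates a black cell from a white cell. The result is a family of disjoint curves with four loose ends, one at each corner. The curve from a given corner ends at one of the two adjacent corners, and $\mathrm{Hex}(\omega)$ says which. The drawing is a local function of the colors, and the colors can be recovered from it by parity along rows. Our results therefore hold for either input format.

Let $\mu$ be the uniform distribution on boards, and let $\mu^b$ be $\mu$ conditioned on $\mathrm{Hex}=b$. By symmetry, both answers have probability $1/2$. *Accuracy* always refers to $\mu$.

**Computation model.** We use the model of Anonymous (2026). Generation is deterministic over a fixed vocabulary, and each token is a $\mathsf{TC}^0$ function of the image and the earlier tokens. *Direct answering* uses no intermediate tokens. All circuit classes are nonuniform and of polynomial size. The class $\mathsf{NC}^1$ consists of the functions with polynomial-size formulas.

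**Formulas and projections.** Formulas have binary AND and OR gates, with literals at the leaves. A formula of size $s$ has an equivalent of depth $O(\log s)$ (Spira, 1971). A *projection* $\pi$ labels each cell by a constant or a literal. An input $x$ then gives a coloring $\pi(x)$, with $1$ meaning black.

## 4 THEORETICAL ANALYSIS

Section 4.1 finds logic gates in random colorings. Section 4.2 composes them without accumulating statistical bias. Section 4.3 removes the remaining bias, and Section 4.4 derives the consequences for CoC.

Write $B(z,r)$ for the cells within $\ell_\infty$-distance $r$ of $z$. An annulus has *four arms* if it is crossed by four monochromatic paths of alternating colors. Let $\alpha(r,R)$ be the probability of this event for $B(0,R)\setminus B(0,r)$. The symbols $c,C$ denote positive absolute constants, and subscripts show any dependence on parameters. Appendix A.1 states the percolation results that we cite.

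### 4.1 Representability

We need regions that affect their surroundings through a single bit.

**Definition 1** (Switch). Let $\Lambda\ge10$ and $r\ge1000\Lambda$. A *$\Lambda$-switch of radius $r$ at $z$* is a simply connected set of cells $D$, with $B(z,r)\subseteq D\subseteq B(z,\Lambda r)$, together with colors on the cells bordering it. These cells form four monochromatic arcs of alternating colors. The four points where the color changes lie on the boundary of $B(z,r)$, at mutual distance at least $r/\Lambda$. For a coloring of $D$, the *bit* $\beta_D$ is $1$ if a black path in $D$ joins the two black arcs, and $0$ otherwise.

Black connections between cells outside $D$ depend on the coloring of $D$ only through $\beta_D$. Indeed, an excursion into $D$ that returns to the same arc can be rerouted along that arc.

Switches are found by the following *$\Lambda$-exploration of radius $r$ at $z$*. Reveal the outermost ring of $B(z,\Lambda r)$. Follow each curve inward from this ring, revealing the cells on both sides, until it returns to the ring or touches $B(z,r)$. The exploration *succeeds* if exactly four curves touch $B(z,r)$ and their endpoints are at mutual distance at least $r/\Lambda$. Let $D$ be the component of unrevealed cells containing $B(z,r)$.

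**Lemma 2** (Finding switches). *On success, $D$ is a $\Lambda$-switch. Given the exploration and all cells outside $D$, its coloring is uniform. The probability that the annulus has four arms and the exploration fails is at most $\varepsilon_\Lambda\,\alpha(r,\Lambda r)$, where $\varepsilon_\Lambda\to0$ as $\Lambda\to\infty$.*

*Proof sketch.* Failure requires an extra arm or two nearby endpoints, and both are rare. Appendix A.3 has the details. □

A smaller switch $D'$ *controls* $D$ if, with the cells outside $D'$ held fixed, $\beta_D=\beta_{D'}$ for every coloring of $D'$.

**Lemma 3** (Wiring). *There is an absolute constant $\Lambda_0$ with the following property, where $K_0=1000\Lambda_0$. Let $D$ be a uniformly colored $\Lambda$-switch of radius $R$ at the origin, and let $\rho\ge K_0$.*

- *(a) Each value of $\beta_D$ has probability at least $c_\Lambda$.*
- *(b) Suppose $R\ge K_0\rho$ and $z\in B(0,R/16)$. With probability at least $c_\Lambda\alpha(\rho,R)$, the $\Lambda_0$-exploration of radius $\rho$ at $z$ gives a switch that controls $D$.*
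- *(c) Suppose $R=K_0\rho$ and $\circ\in\{\wedge,\vee\}$. There are two $\Lambda_0$-explorations of radius $\rho$, in disjoint boxes, which with probability at least $c_\Lambda$ give switches $D_1,D_2$ satisfying $\beta_D=\beta_{D_1}\circ\beta_{D_2}$ for all their colorings.*

*Proof sketch.* Separate the arms around each small box, then join them to the arcs of $D$ along disjoint corridors. See Appendix A.4. □

An *embedding* of a formula $F$ in $D$ is a random projection $\pi$ onto the cells of $D$ such that $\beta_D(\pi(x))=F(x)$ always holds. Let $h_x$ be the density of $\pi(x)$ relative to the uniform law $\mu_D$ on colorings of $D$. The *cost* of the embedding is $\max_x\mathbb E_{\mu_D}h_x^2$.

**Lemma 4** (Gates). *Suppose $F_1$ and $F_2$ embed with cost at most $M$ in every $\Lambda_0$-switch of radius $\rho\ge K_0$. Then $F_1\wedge F_2$ and $F_1\vee F_2$ embed with cost at most $M^2/c_{\Lambda_0}$ in every $\Lambda_0$-switch of radius $K_0\rho$.*

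*Proof.* Color $D$ conditioned on the event $G$ of Lemma 3(c). Refill $D_1$ and $D_2$ with independent embeddings of $F_1$ and $F_2$. The resulting density is $\mathbf 1_G\,h_x^{(1)}h_x^{(2)}/\Pr(G)$. Its second moment is at most $M^2/\Pr(G)$. □

### 4.2 Concealment

Iterating Lemma 4 alone gives a cost exponential in the size of the formula. The next lemma resets the cost after each gate.

**Lemma 5** (Concealment). *For each $\Lambda$ there is $A_\Lambda\ge2$ with the following property. Let $D$ be a $\Lambda$-switch of radius $R\ge K_0\rho$, where $\rho\ge K_0$. There are distributions $\lambda_0,\lambda_1$ on colorings of $D$, depending only on $D$ and $\rho$, such that:*

- *(i) $\lambda_b$ is supported on $\{\beta_D=b\}$ and has density $g_b\le A_\Lambda$.*
- *(ii) If $F$ embeds with cost at most $M$ in every $\Lambda_0$-switch of radius $\rho$, then it has an embedding in $D$ satisfying*

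$$\mathbb E_{\mu_D}\big(h_x-g_{F(x)}\big)^2\le A_\Lambda M\sqrt{\rho/R}\qquad\text{for all }x.\tag{1}$$

*Proof sketch.* Put the formula in a randomly chosen small switch that controls $D$. The density becomes an average over the possible locations. Given the bits of the small switches, the terms of this average are independent. Appendix B gives the construction and the estimates. □

The constant $A_\Lambda$ does not depend on $R/\rho$. This is what closes the recursion.

**Theorem 6** (Embedding at bounded cost). *There are absolute constants $M_*,C_1$ such that every formula of depth at most $k$ embeds with cost at most $M_*$ in every $\Lambda_0$-switch of radius at least $C_1^{k+1}$.*

*Proof.* Put $A=A_{\Lambda_0}$ and $M_*=4A$, and define

$$M'=\max\big\{M_*^2/c_{\Lambda_0},\ 2^{(2\Lambda_0K_0+1)^2}\big\},\qquad L=\big\lceil\max\{K_0,M'^2\}\big\rceil,\qquad C_1=K_0L.$$

Since $\mathbb E g_b^2\le A$, Lemma 5 turns cost $M'$ at radius $\rho$ into cost at most $2A+2AM'\sqrt{\rho/R}\le M_*$ at every radius $R\ge L\rho$.

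A literal embeds in a switch of radius $K_0$ by labeling every cell with that literal. The cost is $2^{|D|}\le M'$, which proves the case $k=0$.

For $k\ge1$, the two subformulas embed with cost at most $M_*$ at radius $C_1^k$. Lemma 4 gives cost at most $M'$ at radius $K_0C_1^k$. Lemma 5 then gives cost at most $M_*$ at every radius at least $C_1^{k+1}$. □

### 4.3 Statistical Approximation

Bounded cost is enough to defeat predictors of very high accuracy. To reach accuracy $1/2$, the reduction must produce almost exactly the right distribution.

**Theorem 7** (Random boards encode all formulas). *There is an absolute constant $C$, and for every $\delta>0$ a constant $C_\delta$, with the following property. For every formula $F$ of size $s$ and every $n\ge C_\delta s^C$, there is a random projection $\pi$ onto the $n\times n$ board such that*

$$d_{\mathrm{TV}}\big(\pi(x),\ \mu^{F(x)}\big)\le\delta\qquad\text{for every input }x.$$

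*Proof sketch.* By Lemma 5(i), a uniform board can be generated so that many switches carry hidden fair bits. Noise sensitivity shows that the winner remains almost unbiased when everything else is known. We sample one winning and one losing assignment of these bits, and use embeddings of $F$ and $\neg F$ to select between them. Appendix C contains the complete argument. □

### 4.4 Computational Expressivity

We first show that typical boards are no harder than formulas.

**Theorem 8** (Formulas for typical boards). *For every $d>0$, there are formulas of size $n^{O_d(1)}$ that compute $\mathrm{Hex}$ with accuracy at least $1-n^{-d}$.*

*Proof sketch.* At each dyadic scale, keep only those points of a curve that begin a long excursion. With high probability, describing these points near any one location takes $O(\log n)$ bits in total over all scales. A formula can guess and verify the descriptions. See Appendix D. □

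**Theorem 9** (CoC versus direct answering on random pictures). *A model with $\mathsf{AC}^0$ computation per token solves every board by writing $O(N\log N)$ coordinate tokens. In contrast, the following statements are equivalent.*

- *(i) For some $\varepsilon>0$, a model using $O(\log N)$ intermediate tokens has accuracy at least $1/2+\varepsilon$ for all large $n$.*
- *(ii) $\mathsf{TC}^0=\mathsf{NC}^1$.*
- *(iii) For every $d>0$, a direct-answering model has accuracy at least $1-n^{-d}$.*

*Proof.* The next vertex of a curve is determined by the previous two vertices and the color of one cell. Each digit of its coordinates is therefore an $\mathsf{AC}^0$ function of the image and the prefix. The curve has $O(N)$ vertices, and the last one gives the answer. Lemma A.1 of Anonymous (2026) realizes this map as a transformer.

Theorem 8 shows that (ii) implies (iii), and (iii) clearly implies (i).

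Assume (i). Checking all polynomially many transcripts in parallel gives a $\mathsf{TC}^0$ predictor $P$ of the same accuracy (Li et al., 2024). Let $p_b$ be its acceptance probability under $\mu^b$. Then $p_1-p_0\ge2\varepsilon$.

Let $F$ be a polynomial-size formula on $m$ bits. Apply Theorem 7 with $\delta=\varepsilon/2$ and $n=m^{O(1)}$. For every $x$, the probability that $P(\pi(x))=1$ is within $\varepsilon/2$ of $p_{F(x)}$. Draw $O(m/\varepsilon^2)$ independent projections, and compare the fraction accepted with $(p_0+p_1)/2$. By Hoeffding's inequality, the result differs from $F(x)$ with probability less than $2^{-m}$. Some fixed choice of projections therefore works for all $x$. This is a $\mathsf{TC}^0$ circuit for $F$, proving (ii). □

The class $\mathsf{AC}^0[p]$ allows constant-depth circuits with AND, OR, NOT and counting modulo $p$.

**Corollary 10** (An unconditional bound). *For every prime $p$, every $\mathsf{AC}^0[p]$ family has accuracy at most $1/2+o(1)$.*

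*Proof.* Suppose the accuracy is at least $1/2+\varepsilon$ for infinitely many $n$. Majority has polynomial-size formulas, so Theorem 7 applies with $\delta=\varepsilon/2$ to majority on an odd number $m=n^{\Omega(1)}$ of bits. Averaging over uniform $x$ and fixing $\pi$ gives $\mathsf{AC}^0[p]$ circuits that agree with majority on a $1/2+\varepsilon/2$ fraction of inputs. Such circuits can agree on only a $1/2+o(1)$ fraction (Razborov, 1987; Smolensky, 1993). □

## 5 CONCLUSION

Tracing a random non-crossing curve is $\mathsf{NC}^1$-complete on average. The advantage of writing out coordinates therefore needs neither crossings nor specially designed images. The assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$ is both sufficient and necessary for this separation. The results are asymptotic and nonuniform, the exponent in Theorem 7 is large, and we give no rate for the decay of the advantage. We do not settle whether polynomial-size formulas can evaluate every board.

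## A PERCOLATION ESTIMATES

### A.1 Known results

Radii are rounded to integers where necessary, and $\alpha(r,R)=1$ for $r\ge R$. Facts P1–P4 are covered in Nolin (2008).

**P1 (Crossings and correlation).** A rectangle of bounded aspect ratio has a lengthwise crossing of a prescribed color with probability bounded below (RSW). The probability of a monochromatic crossing of an annulus tends to zero as the ratio of its radii grows. Increasing events are positively correlated (Harris). The probability that several events occur with disjoint witnesses is at most the product of their probabilities (Reimer, 2000).

**P2 (Four arms).** For $1\le r\le r'\le R$,

$$c\,\alpha(r,r')\alpha(r',R)\le\alpha(r,R)\le C\,\alpha(r,r')\alpha(r',R),\qquad \alpha(r,R)\ge c\,(r/R)^{3/2}.$$

The first statement is due to Kesten (1987). The second follows from the exponent $5/4$ of Smirnov & Werner (2001). In particular, changing a radius by a constant factor changes $\alpha$ by at most a constant factor.

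**P3 (Separation).** The four *ports* of $B(y,R)$ are the parts of $B(y,R)\setminus B(y,R/2)$ within distance $R/8$ of the two axes through $y$. Call the left and right ports black, and the other two white. Let $z\in B(y,R/8)$ and $C\le\rho\le R/8$. With probability at least $c\,\alpha(\rho,R)$, there are four paths from $B(z,\rho)$ to the four sides of $B(y,R)$, each having the color of its port and using only that port outside $B(y,R/2)$. This is Kesten's separation theorem followed by an RSW extension (Nolin, 2008, Section 4).

**P4 (Half-plane arms).** In a half-plane, the probabilities of two and of three alternating arms from radius $r$ to radius $R$ are at most $Cr/R$ and $C(r/R)^2$, respectively.

**P5 (Spectrum).** Let $f=2\,\mathrm{Hex}-1$. Its *spectral sample* is the random set of cells $S$ with $\Pr(S=U)=\widehat f(U)^2$. It is nonempty because $\mathbb Ef=0$. Call a set of cells *pivotal* if coloring it all black and all white gives different winners. For all cells $u,v$, possibly equal,

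$$\Pr(u,v\in S)=\Pr(u\text{ and }v\text{ are each pivotal}).$$

For each $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$,

$$\Pr\big(|S|<\theta n^2\alpha(1,n)\big)\le\varepsilon.$$

These results are in Garban et al. (2010, Section 2 and Theorems 1.1 and 7.4).

### A.2 Pivotal boxes

Put $w(z)=\big(n/(1+\operatorname{dist}(z,\text{corners}))\big)^{1/2}$. The average of $w$ over the board is bounded.

**Lemma A.1.** *For $z$ in the board and $1\le r\le n$, the box $B(z,r)$ is pivotal with probability at most $Cw(z)\alpha(r,n)$.*

*Proof.* Let $d\le d'$ be the distances from $z$ to the nearest side and the nearest corner, each raised to $r$ if it is smaller. A pivotal box has arms to all four sides. Up to constant factors in the radii, it has four arms out to distance $d$, three half-plane arms from $d$ to $d'$, and two half-plane arms from $d'$ to $n$. By independence, P4 and P2, its probability is at most

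$$C\alpha(r,d)(d/d')^2(d'/n)\le C\alpha(r,n)(n/d')^{1/2}.\qquad\square$$

### A.3 Proof of Lemma 2

The revealed set is connected, so $D$ is simply connected. Each revealed cell is joined to the outer ring by a revealed path of its own color.

Consider two consecutive cells bordering $D$ that have different colors. Their paths to the ring cut off a region disjoint from $D$. The curve between the two cells must run through this region to the ring, so it was explored. An explored curve can stop at $D$ only by touching $B(z,r)$. The color changes around $D$ are therefore exactly the endpoints of the crossing curves, and success gives a switch. The exploration reads no cell of $D$, so its coloring remains uniform.

Now suppose that there are four arms and the exploration fails. The number of crossing curves is even, so there are two cases.

*At least six curves cross.* Then there are four alternating arms and a disjoint fifth arm. By P1, this has probability $o(1)\,\alpha(r,\Lambda r)$ as $\Lambda\to\infty$.

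*Two endpoints are close.* Put $\eta=1/\Lambda$. Two curves cross $B(z,2r)\setminus B(z,r)$ and end within $\eta r$ of each other. By P1, the probability that a crossing curve ends within $\eta^{1/4}r$ of a corner of $B(z,r)$ is $o(1)$. Elsewhere, close endpoints give three half-plane arms from scale $\eta r$ to scale $\eta^{1/4}r$, at one of $O(1/\eta)$ locations. By P4, this has probability $O(\eta^{1/2})$. Independently, four arms cross from radius $2r$ to radius $\Lambda r$, which has probability at most $C\alpha(r,\Lambda r)$. □

### A.4 Proof of Lemma 3

*The inner event.* Consider a box $B(y,R')$ and a point $z\in B(y,R'/8)$, with $\Lambda_0\rho\le R'/100$. Let $U$ be the event that the paths of P3 exist and that the $\Lambda_0$-exploration of radius $\rho$ at $z$ succeeds. By Lemma 2, independence and P2,

$$\Pr(U)\ge(c-C\varepsilon_{\Lambda_0})\,\alpha(\rho,R').$$

Fix $\Lambda_0$ so large that the bracket is at least $c/2$ and that P3 applies for $\rho\ge K_0$. The exploration does not meet the ports. Hence $U$ is preserved by turning cells of a black port black, or cells of a white port white.

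*Reaching the arcs.* The four color changes of $D$ divide the boundary of $B(0,R)$ into intervals of length at least $R/\Lambda$. Each interval cuts off the part of $D$ bounded by the arc with the same endpoints. Take a corridor that crosses the middle of an interval and continues straight out beyond $B(0,\Lambda R)$. A path along this corridor first leaves $D$ through the corresponding arc.

To apply RSW in such a corridor, give the cells outside $D$ fictitious independent colors, and stop each path when it leaves $D$. Corridors of width $R/(100\Lambda)$ are covered by $O_\Lambda(1)$ overlapping rectangles. By RSW and Harris's inequality, any system of them used below carries connected paths of the prescribed colors with probability at least $c_\Lambda$, provided black and white corridors are disjoint. One corridor between two opposite arcs proves (a).

*One switch.* For (b), take $y=0$ and $R'=R/2$. Join the four ports to the four arcs in cyclic order, using disjoint corridors of matching colors. Require each corridor's paths to include a transversal crossing of its port. This crossing meets the arm supplied by $U$. Call the corridor event $V$.

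Condition on all cells outside the corridors and ports. Order the colors with black above white in the black regions, and white above black in the white regions. Both $U$ and $V$ are then increasing, so $\Pr(U\cap V)\ge c_\Lambda\Pr(U)$.

On $U\cap V$, coloring the small switch black joins the black arcs of $D$, while coloring it white joins the white arcs. Since $\beta_D$ depends on the small switch only through its bit, that switch controls $D$.

*Two switches.* For $\circ=\wedge$, take $R'=R/8$ and $y=z=(\pm R/4,0)$. The two inner events are independent, and each has probability bounded below. Join the two facing black ports to each other, and the outer black ports to the two black arcs. Join both top ports to one white arc, and both bottom ports to the other. The same correlation argument gives probability at least $c_\Lambda$.

Coloring both switches black now gives $\beta_D=1$, while coloring either one white gives $\beta_D=0$. Thus $\beta_D=\beta_{D_1}\wedge\beta_{D_2}$. Exchanging the axes and the colors gives $\vee$. □

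## B CONCEALING A SWITCH

This appendix proves Lemma 5. Center $D$ at the origin and abbreviate $\alpha=\alpha(\rho,R)$.

### B.1 Controlling switches

Let $z_1,\dots,z_m$ be the points of the lattice $10\Lambda_0\rho\,\mathbb Z^2$ in $B(0,R/16)$. By P2,

$$m\alpha\ge c\sqrt{R/\rho}.\tag{2}$$

Run the $\Lambda_0$-exploration of radius $\rho$ at each $z_i$. On success, call the switch $D_i$ and its bit $\beta_i$. Let $G_i$ be the event that $D_i$ exists and controls $D$. Lemma 3(b) gives $\Pr(G_i)\ge c_\Lambda\alpha$.

On $G_i$, coloring $D_i$ black creates a black crossing of $D$, and coloring it white creates a white crossing. Each crossing must use $D_i$. Thus four alternating arms run from $D_i$ to the boundary of $D$.

For $j\ne i$, put $d=\|z_i-z_j\|_\infty$. Let $H_{ij}$ be the event that each of the following disjoint annuli has four arms:

- the annulus around $z_i$ with radii $\Lambda_0\rho$ and $d/3$;
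- the annulus around $z_j$ with the same radii;
- the annulus around $z_i$ with radii $2d$ and $R/2$.

Then $G_i\cap G_j\subseteq H_{ij}$, and $H_{ij}$ does not depend on the cells of $B(z_i,\Lambda_0\rho)$. By P2,

$$\Pr(H_{ij})\le C\alpha^2(R/d)^{3/2},\qquad\text{and hence}\qquad\sum_{j\ne i}\Pr(H_{ij})\le Cm\alpha^2.\tag{3}$$

On $G_i$, let $X_i$ be the maximum, over all recolorings of $D_i$, of the number of indices $j$ for which $G_j$ holds. Recoloring $D_i$ preserves $G_i$ and every $H_{ij}$. Therefore $X_i\le1+\sum_{j\ne i}\mathbf 1_{H_{ij}}$. By (2), (3) and Markov's inequality, there is $C_\Lambda$ such that

$$G_i'=G_i\cap\{X_i\le C_\Lambda m\alpha\}\qquad\text{satisfies}\qquad\Pr(G_i')\ge c_\Lambda\alpha/2.\tag{4}$$

The event $G_i'$ does not depend on the coloring of $D_i$. It depends on the coloring of every other $D_j$ only through $\beta_j$.

### B.2 The reference distributions

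Define $\lambda_b$ by three steps. Choose $i$ uniformly. Color $D$ conditioned on $G_i'$. Recolor $D_i$ uniformly subject to $\beta_i=b$.

The result has $\beta_D=b$. Writing $p_i=\mu_{D_i}(\beta_i=b)$, its density is

$$g_b=\sum_i v_i,\qquad v_i=\frac{\mathbf 1_{G_i'}\,\mathbf 1[\beta_i=b]}{m\Pr(G_i')\,p_i}.$$

Lemma 3(a) and (4) give $v_i\le C_\Lambda'/(m\alpha)$. If any $G_i'$ holds, then at most $C_\Lambda m\alpha$ of the events $G_j$ hold. Hence $g_b\le C_\Lambda C_\Lambda'$, which proves (i).

### B.3 The embedding

Use the same first two steps, and then fill $D_i$ with an embedding of $F$ of cost at most $M$. The first two steps do not depend on $x$ or $b$, so this defines a random projection. It is an embedding because $D_i$ controls $D$.

Fix $x$ and put $b=F(x)$. If $h_x^{(i)}$ is the density of the embedding in $D_i$, then

$$h_x=\sum_i v_iZ_i,\qquad Z_i=p_i\,h_x^{(i)}.$$

Condition on all explorations, all cells outside the small switches, and all their bits. This determines every $v_i$ and leaves the colorings of the switches independent. Whenever $v_i\ne0$, the variable $Z_i$ has conditional mean $1$ and conditional second moment at most $p_iM\le M$. The cross terms therefore vanish, and

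$$\mathbb E(h_x-g_b)^2\le M\,\mathbb E\sum_i v_i^2\le\frac{C_\Lambda'M}{m\alpha}\,\mathbb Eg_b=\frac{C_\Lambda'M}{m\alpha}.$$

Together with (2), this proves (1) for a sufficiently large $A_\Lambda$. □

## C FROM SWITCHES TO UNIFORM BOARDS

This appendix proves Theorem 7. Fix a small $\varepsilon>0$, and take $\theta$ from P5. We choose large constants $t,\Lambda,K$ in that order, depending only on $\varepsilon$. Put

$$\rho=\lfloor n/K\rfloor,\qquad\kappa=(n/\rho)^2\alpha(\rho,n)\ge c\sqrt K.$$

Partition the plane into boxes $B(z,\rho)$. Call such a box a *tile* if $B(z,2\Lambda\rho)$ lies in the board. There are at most $K^2$ tiles.

### C.1 A sparse set of tiles meets the spectrum

**Lemma C.1.** *There is $t=t(\varepsilon)$ such that the following holds for every $\Lambda$, all sufficiently large $K$, and all large $n$. If each tile is chosen independently with probability $t/\kappa$, then $S$ misses all chosen tiles with probability at most $4\varepsilon$.*

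*Proof.* Let $S^\circ$ be the part of $S$ covered by tiles. The uncovered cells lie within distance $C\Lambda\rho$ of the boundary. By P5 and Lemma A.1,

$$\mathbb E|S\setminus S^\circ|\le C(\Lambda/K)\,n^2\alpha(1,n).$$

For large $K$, it follows that $|S^\circ|\ge\theta n^2\alpha(1,n)/2$ with probability at least $1-2\varepsilon$.

Suppose cells $u,v$ of one tile, at distance $d\ge1$, are each pivotal. Then each has four arms to distance $d/3$, and $B(u,2d)$ is pivotal. These events depend on disjoint sets of cells. Their joint probability is at most $Cw(u)\alpha(1,n)\alpha(1,d)$. By P2, $\alpha(1,d)\le C\alpha(1,\rho)(\rho/d)^{3/2}$. Summing over $u,v$, including the diagonal, gives

$$\mathbb E\sum_{\text{tiles }T}|S\cap T|^2\le Cn^2\alpha(1,n)\,\rho^2\alpha(1,\rho).$$

Apply Markov's inequality, Cauchy–Schwarz and P2. With probability at least $1-3\varepsilon$, the number of tiles that meet $S$ is at least

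$$\frac{|S^\circ|^2}{\sum_T|S\cap T|^2}\ge c\,\varepsilon\theta^2\kappa.$$

The probability of missing them all is at most $3\varepsilon+\exp(-c\varepsilon\theta^2t)$. Choose $t$ to make the second term at most $\varepsilon$. □

### C.2 A uniform board with hidden fair bits

Balance $F$ to depth $k=O(\log s)$, and put $\rho'=C_1^{k+1}$. Let $a=1/A_\Lambda$ and $q=t/(a\kappa)$. Note that $q\to0$ as $K\to\infty$.

*Mark* each tile independently with probability $q$. A marked tile is *isolated* if no other marked tile has its center within distance $2\Lambda\rho$ of its own. Run the $\Lambda$-exploration of radius $\rho$ at every isolated tile.

For each switch $D$ obtained, take $\lambda_0,\lambda_1$ from Lemma 5 with inner radius $\rho'$. Put $p_D=\mu_D(\beta_D=1)$ and $a_D=4ap_D(1-p_D)\le a$. By Lemma 5(i), there is a probability distribution $\lambda_*$ with

$$\mu_D=\tfrac12a_D\lambda_0+\tfrac12a_D\lambda_1+(1-a_D)\lambda_*.\tag{5}$$

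Independently declare each switch *active* with probability $a_D$. Color inactive switches from $\lambda_*$, and color the unrevealed cells outside the switches uniformly. Call all this information the *environment* $e$.

Finally, draw independent fair bits $y=(y_D)$ for the active switches, and color each one from $\lambda_{y_D}$. By (5), the board is uniform. Its sign $f$ is a function $f_e(y)$ of the environment and these bits.

**Lemma C.2.** *For suitable $\Lambda$ and $K$, we have $\mathbb E_e(\mathbb E_yf_e)^2\le6\varepsilon$.*

*Proof.* The left side is the correlation of $f$ between two independent completions of one environment. Condition on the marks, the explorations, and the cells outside all switches. In the two completions, the bits of a switch $D$ each have mean $p_D$. They equal $(1,0)$ with probability $a_D/4=ap_D(1-p_D)$. This is also the joint law obtained by coloring $D$ uniformly and then resampling it with probability $a$.

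Accordingly, *choose* each marked tile independently with probability $a$, and start from a uniform board $\omega$. Form $\omega'$ by resampling the switch at every chosen isolated tile whose exploration succeeds. Then

$$\mathbb E_e(\mathbb E_yf_e)^2=\mathbb E f(\omega)f(\omega').$$

Form $\omega''$ from $\omega'$ by resampling all other chosen tiles, one at a time.

Fix the marks and choices. The explorations read no cell of any marked tile. Thus $\omega$ and $\omega''$ are conditionally independent copies given a $\sigma$-field determined by the cells outside the chosen tiles. It follows that

$$\mathbb Ef(\omega)f(\omega'')\le\mathbb E\big(\mathbb E[f\mid\text{cells outside the chosen tiles}]\big)^2=\Pr(S\text{ misses the chosen tiles}).$$

Tiles are chosen independently with probability $qa=t/\kappa$. After averaging over marks and choices, Lemma C.1 bounds this correlation by $4\varepsilon$.

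It remains to compare $f(\omega')$ with $f(\omega'')$. Given the marks and choices, every intermediate board is uniform, and the exploration at each isolated tile keeps its original outcome. A resampling can change $f$ only if its tile is currently pivotal. That tile is either not isolated or has a failed exploration.

A chosen tile fails to be isolated with probability at most $C\Lambda^2q$. If a tile is pivotal and its exploration fails, then the bad event of Lemma 2 occurs and, independently, $B(z,\Lambda\rho)$ is pivotal. Lemma A.1 and P2 now give

$$\Pr\big(f(\omega')\ne f(\omega'')\big)\le\frac t\kappa\sum_{\text{tiles }B(z,\rho)}Cw(z)\,\alpha(\rho,n)\,(\varepsilon_\Lambda+\Lambda^2q)\le Ct(\varepsilon_\Lambda+\Lambda^2q).$$

Choose $\Lambda$, and then $K$, to make the right side at most $\varepsilon$. The two correlations then differ by at most $2\varepsilon$. □

### C.3 Proof of Theorem 7

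Sample an environment $e$. If $f_e$ is constant, output an arbitrary projection. By Lemma C.2, this happens with probability at most $6\varepsilon$.

Otherwise, for each $b\in\{0,1\}$, sample $y^b$ uniformly among the assignments that give $\mathrm{Hex}=b$. Label the cells outside the active switches by their colors. Treat the active switches independently, as follows.

- If $y_D^0=y_D^1$, label $D$ by a constant coloring drawn from $\lambda_{y_D^0}$.
- If $(y_D^0,y_D^1)=(0,1)$, use the embedding of $F$ from Lemma 5(ii).
- If $(y_D^0,y_D^1)=(1,0)$, use the corresponding embedding of $\neg F$.

Both formulas have depth at most $k$, so Theorem 6 supplies the hypothesis of Lemma 5(ii) with $M=M_*$. The resulting projection $\pi$ is sampled without reference to $x$.

Fix $x$ and put $b=F(x)$. Consider first the idealized board in which each active switch has exactly the law $\lambda_{y_D^b}$. Given an environment with nonconstant $f_e$, it has the same law as the uniform board conditioned on that environment and on $\mathrm{Hex}=b$. Conditioning on $\mathrm{Hex}=b$ changes the law of the environment by the density $1\pm\mathbb E_yf_e$. By Lemma C.2, the idealized board is within total variation distance $6\varepsilon+\sqrt{6\varepsilon}$ of $\mu^b$.

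By (1), replacing the ideal laws with the embeddings adds at most

$$K^2\big(A_\Lambda M_*\sqrt{\rho'/\rho}\,\big)^{1/2}$$

to this distance. This is at most $\varepsilon$ once $n\ge C_\varepsilon C_1^{k+1}$, a condition that also ensures the radius requirements above. Finally, $C_1^k=s^{O(1)}$ with an absolute exponent. Choosing $\varepsilon$ with $7\varepsilon+\sqrt{6\varepsilon}\le\delta$ completes the proof. □

## D FORMULAS FOR TYPICAL BOARDS

This appendix proves Theorem 8.

### D.1 Coarse traces

Orient each curve with black on its left, and locate each drawn edge at its black cell. Use nested dyadic squares, of side $2^j$ at level $j$. At the top level $J=O(\log n)$, one square covers the board and its border. Write $3Q$ for the union of a square $Q$ and its eight neighbors.

We define sets of edges $E_0\supseteq E_1\supseteq\cdots\supseteq E_J$. Let $E_0$ contain all drawn edges. For $u\in E_j$, let $\sigma_j(u)$ be the next edge of $E_j$ along its curve, if there is one. The four end edges are always kept. Any other $u\in E_j$, lying in the level-$(j+1)$ square $Q$, is kept in $E_{j+1}$ exactly when the sequence

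$$\sigma_j(u),\ \sigma_j^2(u),\ \dots$$

leaves $3Q$ before returning to $Q$.

If the sequence from an edge $v\in E_j$ in $Q$ leaves $3Q$, then its last term in $Q$ before doing so is kept. Thus the first kept term at or after $v$ occurs before the sequence leaves $3Q$. Applying this to $v=\sigma_j(u)$ gives

$$\operatorname{dist}(u,\sigma_{j+1}(u))\le\operatorname{dist}(u,\sigma_j(u))+2^{j+2}.$$

Hence successors at level $j$ are at distance $O(2^j)$.

Fix an order of the edges compatible with the dyadic decomposition. The *record* of a level-$j$ square lists its edges of $E_j$ in this order. For each edge, it gives the relative position of the successor's square and the successor's index in that square's list. It also identifies any end edges. It does not give exact locations.

The record of $Q$ is determined by the records of a set $\mathcal N(Q)$ of $O(1)$ nearby squares one level below. Those records suffice to follow the sequences above, decide which edges are kept, and compute their new indices. A level-$0$ record depends on $O(1)$ cells. At level $J$ only the end edges remain, so the top record has $O(1)$ possible values and determines the winner.

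### D.2 Guessing the records

Encode records by a prefix-free code, writing counts and indices in unary. Let $\ell(Q)$ be the total code length of the records in $\mathcal N(Q)$. Fix an integer $c_0$ with $2^{c_0}\ge|\mathcal N(Q)|$ for all $Q$.

A *chain* from $Q$ repeatedly moves from a square $Q'$ to a member of $\mathcal N(Q')$, ending at level $0$. Its *weight* is the sum of $\ell(Q')+c_0$ over its moves.

We claim that for every $Q$, record $\tau$ and integer $W\ge0$, a formula of size at most $C2^W$ expresses the following statement: the record of $Q$ is $\tau$, and every chain from $Q$ has weight at most $W$.

This is immediate at level $0$. At a higher level, take the OR over all tuples of records for $\mathcal N(Q)$ that produce $\tau$ and have total length $\ell\le W-c_0$. For each tuple, take the AND of the lower-level formulas with budget $W-\ell-c_0$. By Kraft's inequality, the size is at most

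$$\sum_{\text{tuples}}|\mathcal N(Q)|\,C2^{W-\ell-c_0}\le C2^W.$$

It remains to show that, with probability at least $1-n^{-d}$, all chains have weight $O_d(\log n)$.

### D.3 Bounding the weights

For a cell $z$, let $Y_j(z)$ be the largest number of edge-disjoint curve segments of diameter at least $2^j/4$ in

$$B(z,C2^j)\setminus B(z,2^j/8).$$

Consider a chain ending at $z$. All level-$j$ squares that enter its records lie within distance $O(2^j)$ of $z$. In such a square $Q$, each edge of $E_j$ other than an end edge begins a curve segment that leaves $3Q$. By the selection rule, these segments are edge-disjoint. For $j$ above an absolute constant, each contains a segment of the kind counted by $Y_j(z)$. For smaller $j$ the number of edges is bounded. Thus $Q$ contains at most $Y_j(z)+C$ edges of $E_j$, and the chain has weight at most

$$C\sum_{j\le J}\big(1+Y_j(z)^2\big).\tag{6}$$

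We next show that

$$\Pr(Y_j(z)\ge m)\le Ce^{-cm^2}.\tag{7}$$

This is a version of the estimate of Aizenman (1997), and we include the argument.

If $Y_j(z)\ge m$, then $\Omega(m)$ disjoint curves cross one of $O(1)$ rectangles whose sides have length $\Theta(2^j)$. Each region between consecutive crossing curves contains a monochromatic crossing. At most four of these regions meet the fixed border of the board. For large $m$, we therefore obtain $m'=\Omega(m)$ disjoint monochromatic crossings that use only random cells. This is impossible unless $m'=O(2^j)$.

Cut the rectangle into $\lfloor\gamma m'\rfloor$ disjoint strips, each traversed by all these paths, where $\gamma>0$ is a small constant. By P1, the starting side of a strip can be covered by $O(\gamma m')$ intervals, each of which sends a monochromatic path across the strip with probability at most $1/2$. Sum over the numbers of paths starting in each interval and apply Reimer's inequality. One strip has $m'$ disjoint crossings with probability at most

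$$\binom{m'+O(\gamma m')}{m'}2^{-m'}\le e^{-cm'},$$

provided $\gamma$ is small enough. The strips are independent, which proves (7).

By (7), $\mathbb E\exp(c'Y_j(z)^2)\le C$ for some absolute $c'>0$. Split the levels into residue classes modulo a sufficiently large constant. Within each class the annuli defining $Y_j(z)$ are disjoint, so these variables are independent. The exponential Markov inequality shows that (6) is at most $C_d\log n$, except with probability $n^{-d}/(n+2)^2$. A union bound over $z$ completes the proof. □
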